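# About separable metrics in the minimum mean cycle-canceling algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum mean cycle-canceling algorithm (MMCC) solves a minimum cost flow problem with $n$ nodes and $m$ arcs by steepest descent in the $\ell_1$ metric. We replace its normalization $\sum y_e=1$ by $\sum\varphi(y_e)\le1$, where $\varphi$ is a fixed strictly increasing convex function with $\varphi(0)=0$, $\varphi(1)=1$ and a Hölder continuous derivative. The complexity then depends on $\varphi'(0)$. If this slope is positive, the number of iterations is polynomial in $n$ and $m$ for arbitrary real data. If it is zero, there are planar networks and starting flows from which every run takes $2^{\Omega(n)}$ iterations. For $\varphi(y)=y^p$ these instances have polynomial encoding length, so $p=1$ is the only exponent in $[1,\infty)$ with a polynomial iteration bound.

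The Euclidean metric fails even without numerical data. Started from the zero flow on acyclic maximum flow instances with unit capacities, it can take $2^{m^{\Omega(1)}}$ iterations, and deciding whether the flow it returns uses a given arc is PSPACE-hard.

*Keywords:* Network flow problem; Minimum mean cycle; Steepest descent; Complexity analysis; PSPACE-hardness

## 1. Introduction

This paper asks which property of the minimum mean cycle-canceling algorithm (MMCC) makes it polynomial on the capacitated minimum cost flow problem (CMCF). The algorithm is due to Goldberg and Tarjan [11], and Radzik and Goldberg [16] bound it by $O(m^2n)$ iterations. Gauthier, Desrosiers and Lübbecke [10] derive its pricing step by cutting the cone of feasible directions with a convexity constraint. They remark that nonlinear optimization offers many other metrics for this cut, and wonder whether the choice made in MMCC was deliberate. Every such metric gives a strict improvement at each iteration, so all are equally immune to degeneracy. We determine which ones, in a broad separable class, also keep a polynomial iteration bound.

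For the $\ell_1$ metric, Ekbatani, Natura and Végh [7] and Gauthier and Desrosiers [9] extend the analysis to linear programs, with bounds that depend on the constraint matrix. The Euclidean metric selects the projection of the negative gradient on the cone. It appears in the feasible direction methods of Zoutendijk [22], in the gravitational method of Chang and Murty [3], and in continuous-time projected gradient descent [12]. Morin, Prabhu and Zhang [15] show that it is exponential on general linear programs, and Black [2] does the same for the steepest *edge* rule in any norm. These lower bounds use specially designed constraint matrices. They leave open the case of networks, where the matrix is totally unimodular and $\ell_1$ is known to succeed.

We prove a dichotomy for the normalizations $\sum\varphi(y_e)\le1$ of Definition 1. The number of iterations is strongly polynomial when $\varphi'(0)>0$ (Theorem 1) and can be exponential when $\varphi'(0)=0$ (Theorem 2). We then show that the Euclidean metric is exponential, and that its output is PSPACE-hard to predict, on maximum flow problems with unit capacities (Theorem 3). Comparable hardness results include NP-hardness for the network simplex and successive shortest path algorithms [5], and PSPACE-hardness for Dantzig's rule [8] and online gradient descent [4]. Those reductions store information in numerical data. Our instances are plain directed graphs, on which any augmenting path method stops within $m$ iterations.

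Section 2 describes the algorithm for a general metric. Section 3 proves the three theorems, and Section 4 concludes.

## 2. Cycle canceling in a separable metric

Let $G=(N,A)$ be a directed graph with $n$ nodes and $m$ arcs, parallel arcs being allowed. Given costs $\mathbf c$, supplies $\mathbf b$ and finite bounds $\ell_a<u_a$, CMCF reads

$$
\min\ \mathbf c^\intercal\mathbf x\quad\text{s.t.}\quad \sum_{a\text{ leaves }i}x_a-\sum_{a\text{ enters }i}x_a=b_i\ \ \forall i\in N,\qquad \ell_a\le x_a\le u_a\ \ \forall a\in A. \tag{1}
$$

An arc is *empty* when at its lower bound and *full* when at its upper bound. We write $z^+:=\max(z,0)$ and $z^-:=\max(-z,0)$.

### 2.1. Residual network and pricing step

Each arc $a$ gives a forward arc of cost $c_a$ and a backward arc of cost $-c_a$. Let $A'$ be the set of these $2m$ arcs and $d_e$ the cost of $e\in A'$. The residual network $G(\mathbf x)=(N,A(\mathbf x))$ of a feasible flow keeps the forward arc unless $a$ is full, and the backward arc unless $a$ is empty. Given potentials $\boldsymbol\pi$, the reduced cost of $e=(i,j)$ is $\bar d_e:=d_e-\pi_i+\pi_j$. A circulation has the same cost under $\mathbf d$ and $\bar{\mathbf d}$.

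We use flow decomposition in two forms [1, Theorems 3.5 and 3.7]. First, a nonnegative flow is a sum of flows on cycles and on paths from supply nodes to demand nodes. Second, if $\mathbf x$ and $\mathbf x'$ are feasible, then $\mathbf x'-\mathbf x$ is a sum of flows on cycles of $G(\mathbf x)$ whose reversals are cycles of $G(\mathbf x')$.

**Definition 1.** A function $\varphi:[0,\infty)\to[0,\infty)$ is *regular* if it is convex, strictly increasing and continuously differentiable, with $\varphi(0)=0$ and $\varphi(1)=1$, and if there are $H>0$ and $0<\nu\le1$ such that $|\varphi'(y)-\varphi'(y')|\le H|y-y'|^\nu$ on $[0,1]$.

Examples are $y^p$ for $p\ge1$ and convex combinations of such powers. Fix a regular $\varphi$ and put $f:=\varphi'(0)$ and $F:=\varphi'(1)$, so that $f\le1\le F$. The pricing problem at $\mathbf x^k$ is

$$
\mu^k:=\min\Big\{\sum_e d_ey_e:\ \mathbf y\ge\mathbf 0\text{ is a circulation in }G(\mathbf x^k),\ \sum_e\varphi(y_e)\le1\Big\}. \tag{2}
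$$

The flow $\mathbf x^k$ is optimal exactly when $\mu^k=0$. Let $\mathbf y^k$ solve (2), extend it by zeros to $A'$, and put $w_e^k:=\varphi'(y_e^k)$. Since $y_e^k\le1$, we have $f\le w^k_e\le F$.

**Proposition 1.** *Assume $\mu^k<0$. Then $\sum_e\varphi(y^k_e)=1$, and $\mathbf y^k$ does not use both copies of any arc. There exist $\boldsymbol\pi^k$ and $\rho^k>0$ such that*

$$
\bar d_e^k\ge-\rho^kw_e^k\quad\forall e\in A(\mathbf x^k),\qquad\text{with equality if }y_e^k>0. \tag{3}
$$

*Moreover, $|\mu^k|=\rho^kS^k$, where $S^k:=\sum_ew_e^ky_e^k\ge1$.*

**Proof.** If the normalization were slack, scaling $\mathbf y^k$ up would improve it. If both copies of an arc were used, decreasing them equally would create slack at no cost. Relations (3) are the Karush–Kuhn–Tucker conditions, which apply because $\mathbf y=\mathbf 0$ satisfies the only nonlinear constraint strictly. Multiplying them by $y^k_e$ and summing gives $\mu^k=-\rho^kS^k$, hence $\rho^k>0$. Finally, $y\varphi'(y)\ge\varphi(y)$ by convexity. □

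### 2.2. Algorithmic process

The steepest descent algorithm SD($\varphi$) starts from a feasible flow $\mathbf x^0$. Iteration $k$ solves (2) and stops if $\mu^k=0$. Otherwise, the *speed* $v_a$ of arc $a$ is the value of $\mathbf y^k$ on its forward copy minus the value on its backward copy. The flow moves in direction $\mathbf v$ as far as the bounds allow. A *run* is any sequence obtained in this way, with ties in (2) broken arbitrarily. MMCC is a run for $\varphi(y)=y$. Throughout, we count iterations, that is, calls to the pricing problem.

*Tensions.* When $f=0$, conditions (3) describe a network of resistors and diodes in the sense of Minty [14]. Define the *tension* $t_a:=\pi_i-\pi_j-c_a$ of $a=(i,j)$ and the function $g(y):=\rho\,\mathrm{sgn}(y)\,\varphi'(|y|)$. This function is continuous, odd, nondecreasing, and positive for $y>0$. Conditions (3) become

$$
t_a=g(v_a),\quad\text{unless } v_a=0 \text{ and } a \text{ is empty with } t_a<0 \text{ or full with } t_a>0. \tag{4}
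$$

### 2.3. Illustrative example: the maximum flow problem

Give all arcs a zero cost, and add a return arc $(t,s)$ of cost $-1$ whose capacity is never reached. MMCC then becomes the shortest augmenting path method of Edmonds and Karp [6]. The Euclidean metric augments along an electrical flow instead.

**Proposition 2.** *Let $\varphi(y)=y^2$, and let $\mathbf v$ be a feasible direction with $v_{ts}>0$. Suppose there are potentials with $\pi_s>\pi_t$ such that (4) holds with $g(y)=y$ on every arc except the return arc. Then (2) has a unique solution, whose speeds are a positive multiple of $\mathbf v$.*

**Proof.** Divide $\mathbf v$ and $\boldsymbol\pi$ by $v_{ts}+\pi_s-\pi_t$. Relation (4) now holds on the return arc too. Normalizing $\mathbf v$ only changes $\rho$, and (3) is sufficient for optimality by convexity. Uniqueness follows from the strict convexity of the Euclidean ball. □

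## 3. Complexity analysis

Section 3.1 establishes an inequality valid for every regular $\varphi$. Sections 3.2 and 3.3 prove the two halves of the dichotomy. Section 3.4 treats unit capacities, and Section 3.5 collects the results.

### 3.1. Optimality parameter

We adapt the two types of cycles used in [10,11]. With respect to iteration $k$, a direction is of *Type 1* if all its arcs satisfy $\bar d^k_e<0$, and of *Type 2* otherwise. By (3), $\mathbf y^k$ itself is of Type 1. Let
$$B(y,y'):=\varphi(y)-\varphi(y')-\varphi'(y')(y-y')\ge0.$$

**Proposition 3.** *Let $l>k$ and $\mu^l<0$. If $\mathbf y^k,\dots,\mathbf y^{l-1}$ are of Type 1 with respect to $k$, then $\bar d_e^k\ge-\rho^kw_e^k$ for all $e\in A(\mathbf x^l)$, and*

$$
\mu^l-\mu^k\ \ge\ \rho^k\Big(S^k-\sum_ew_e^ky_e^l\Big)\ =\ \rho^k\sum_eB(y_e^l,y_e^k). \tag{5}
$$

**Proof.** An arc that has entered the residual network since iteration $k$ is the reverse of an arc with $\bar d^k_e<0$, so its reduced cost is positive. The other arcs satisfy (3). Hence $\mu^l=\sum_e\bar d^k_ey^l_e\ge-\rho^k\sum_ew^k_ey^l_e$. The equality in (5) follows from $\sum_e\varphi(y^l_e)=\sum_e\varphi(y^k_e)$. □

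Taking $l=k+1$ shows that $\mu^k$ never decreases. When $\varphi$ is strictly convex it increases strictly, because the step saturates an arc of $\mathbf y^k$ and so $\mathbf y^{k+1}\ne\mathbf y^k$. In that case no residual network repeats, and every run is finite.

### 3.2. Positive slope: $O(m^2n^{1+1/\nu}\log n)$ iterations

Assume $f>0$. In MMCC the weights $w_e$ are constant, and a Type 2 direction forces a jump of $\mu$. Here the weights move, but (5) shows that a large move also forces a jump. Put

$$
\eta:=\frac{f^2}{4nF},\qquad \sigma:=\min\Big\{\frac f{4nF},\ \frac{f\eta}{2F}\Big(\frac\eta{2H}\Big)^{1/\nu}\Big\}.
$$

**Proposition 4.** *If $\mu^k<0$, then $|\mu^l|\le(1-\sigma)|\mu^k|$ for some $l$ with $k<l\le k+m$.*

**Proof.** At most $m$ residual arcs satisfy $\bar d_e^k<0$. A Type 1 step removes at least one of them and creates none. Hence there is a first $l\le k+m$ such that $\mu^l=0$ or $\mathbf y^l$ is of Type 2. Only the second possibility needs an argument. Since $\varphi(y)\ge fy$, every solution of (2) has $\sum_ey_e\le1/f$. In particular, $S^k\le F/f$.

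Suppose first that $|w^l_e-w^k_e|>\eta$ for some $e$. Let $h:=(\eta/2H)^{1/\nu}$. By the Hölder condition, $|y^l_e-y^k_e|>h$, and $|\varphi'(y)-w^k_e|\ge\eta/2$ for all $y\in[0,1]$ within distance $h$ of $y^l_e$. Thus

$$
B(y^l_e,y^k_e)=\int_{y^k_e}^{y^l_e}\big(\varphi'(y)-w^k_e\big)\,dy\ \ge\ \eta h/2 .
$$

The claim follows from (5) and $\rho^k\ge f|\mu^k|/F$.

Otherwise, $|w^l_e-w^k_e|\le\eta$ for all $e$. Take a cycle $W$ in the support of $\mathbf y^l$ through an arc with $\bar d^k_e\ge0$, and write $w(W)$ for a sum of weights over $W$. Computing the cost of $W$ with $\boldsymbol\pi^l$ and then with $\boldsymbol\pi^k$ gives

$$
\rho^lw^l(W)=-\sum_{e\in W}d_e\le\rho^k\big(w^k(W)-f\big)\le\rho^k\big(w^l(W)-f/2\big).
$$

As $w^l(W)\le nF$, we obtain $\rho^l\le(1-\frac f{2nF})\rho^k$. The equality in (5) gives $\sum_ew^k_ey^l_e\le S^k$, so $S^l\le S^k+\eta/f\le(1+\frac f{4nF})S^k$. Multiplying the two estimates completes the proof. □

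**Theorem 1.** *Let $\varphi$ be regular with $\varphi'(0)>0$. For arbitrary real data and any starting flow, every run of SD($\varphi$) takes $O(m^2\sigma^{-1}\log(2nF/f))$ iterations. For fixed $\varphi$, this is $O(m^2n^{1+1/\nu}\log n)$.*

**Proof.** We use the arc fixing argument of Tardos [19], in the form given in [11]. Consider a block of iterations from $k$ to $l:=k+m\lceil\sigma^{-1}\ln(4nF^2/f^2)\rceil$, and assume $\mu^l<0$. Put $\varepsilon:=F|\mu^l|$. By (3) and the monotonicity of $\mu$, every cycle of $G(\mathbf x^s)$, $s\ge l$, has mean cost at least $-\varepsilon$.

A cycle in the support of $\mathbf y^k$ has mean cost at most $-\rho^kf\le-f^2|\mu^k|/F$, which is below $-2n\varepsilon$ by Proposition 4. One of its arcs $e$ therefore has $\bar d^l_e<-2n\varepsilon$. All arcs of $A(\mathbf x^l)$ have reduced cost at least $-\varepsilon$, so $e\notin A(\mathbf x^l)$.

Suppose $e\in A(\mathbf x^s)$ for some $s>l$. The decomposition of $\mathbf x^s-\mathbf x^l$ then contains a cycle of $G(\mathbf x^l)$ through the reverse of $e$. Its cost exceeds $2n\varepsilon-(n-1)\varepsilon>n\varepsilon$. Its reversal is a cycle of $G(\mathbf x^s)$ with mean cost below $-\varepsilon$, a contradiction.

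Each complete block thus permanently removes an arc that was residual at its start. There are at most $2m$ such blocks. □

### 3.3. Zero slope: $2^{\Omega(n)}$ iterations

Assume $f=0$. We nest $K$ bridges, each one placed across the middle of the previous one. When the voltage applied to a bridge crosses a threshold in either direction, the bridge conducts briefly and sends a pulse to the next. A pulse crosses the next threshold twice, so the number of events grows geometrically. Nested networks also underlie lower bounds for other flow processes [5,13,21].

*Network.* An arc is *wide* if it has bounds $[0,4]$ and starting flow 2. All other arcs start at their lower bound 0, and the supplies are those of this starting flow. Costs are zero unless specified. A *valve* is a path of $L$ arcs. Its first arc carries the cost and capacity of the valve, and the other arcs are wide. The network consists of:

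- a wide arc $(Q_0,P_0)$ of cost $-2$;
- a directed triangle through $P_0$, with one arc of cost $-1$ and capacity 1, and two wide arcs;
- for each *level* $j=1,\dots,K$, wide arcs $(P_{j-1},P_j)$ and $(P_{j-1},Q_j)$, a valve $a_j$ from $P_j$ to $Q_{j-1}$ of cost $\theta_j+\gamma_j$, and a valve $b_j$ from $Q_j$ to $Q_{j-1}$ of cost $\theta_j$.

Each level is an undirected cycle that can be drawn inside the previous one. The network is therefore planar, and it has $2LK+4$ nodes. The positive numbers $\theta_j$ will satisfy

$$
\theta_0=40(L+1),\qquad\theta_1=1,\qquad\theta_{j+1}\le\frac{\theta_j}{40(L+1)},\qquad \gamma_j:=2(L+1)\theta_{j+1}, \tag{6}
$$

so that $4\theta_{j+1}\le\gamma_j\le\theta_j/20$. Choose rational $s_j\in(0,1]$ with $6\varphi'(s_j)\le\theta_{j+1}$. Starting from $T_0:=1$, the capacities are

$$
u(b_j):=s_jT_{j-1}/2,\qquad u(a_j):=T_j:=s_j\,u(b_j)/2. \tag{7}
$$

*Time.* We view a run as a motion with velocity $\mathbf v$. We may assume that finitely many iterations begin before time 1, as otherwise there is nothing to prove. Since $|v_a|\le1$, no wide arc reaches a bound before time 1, and the triangle remains residual. Sending $1/3$ around it is feasible in (2), and the absolute costs sum to less than 6. Hence $1/3\le|\mu|\le6$, and Proposition 1 gives

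$$
\rho_0:=\frac1{3mF}\le\rho\le6 .
$$

The rest of this section concerns times in $[0,1)$.

**Proposition 5.** *There are an integer $L$, depending only on $\varphi$, and rational numbers $\theta_0,\dots,\theta_{K+2}$ satisfying (6) with the following property. For each $\rho\in[\rho_0,6]$ and $0\le j\le K$, some $h_j>0$ satisfies $g(h_j/2)\ge28\theta_{j+2}$ and*

$$
|y|\le1,\quad |g(y)|\le2\theta_j/L,\quad|y-y'|\le h_j\quad\Longrightarrow\quad|g(y)-g(y')|\le\theta_{j+1}/4. \tag{8}
$$

*For $\varphi(y)=y^p$ with $p>1$, the inequalities in (6) can be taken as equalities.*

**Proof.** In general, take $L=1$. Given $\theta_{j+1}$, uniform continuity on $[-2,2]$ provides $h_j\le1$ satisfying (8) for all $\rho\le6$. Then choose $\theta_{j+2}$ at most $\theta_{j+1}/80$ and at most $\rho_0\varphi'(h_j/2)/28$.

For $\varphi(y)=y^p$, impose equality in (6), so that $2\theta_j/L\le160\theta_{j+1}$. Define $y_0$ by $g(y_0)=\theta_{j+1}$. Then $g(zy_0)=\theta_{j+1}\,\mathrm{sgn}(z)|z|^{p-1}$. Hence $h_j=\lambda y_0$ satisfies (8) for some $\lambda>0$ depending only on $p$. Finally, $g(h_j/2)=(\lambda/2)^{p-1}\theta_{j+1}\ge28\theta_{j+2}$ as soon as $L\ge(2/\lambda)^{p-1}$. □

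**Definition 2.** Let $V_j:=\pi(P_j)-\pi(Q_j)$ and $E_j:=V_j-\theta_{j+1}$. Signal $j$ is *high* if $E_j\ge5\gamma_{j+1}$, *low* if $E_j\le-5\gamma_{j+1}$, and *calm* if $|E_j|\le\theta_{j+1}$.

Note that $5\gamma_{j+1}\le\theta_{j+1}/4$. Let $J_j$ be the net rate at which flow goes from $P_j$ to $Q_j$ through levels $j+1,\dots,K$, with $J_K=0$.

**Proposition 6.** *If $J_j>0$ then $V_j>0$, and if $J_j<0$ then $V_j<2\theta_{j+1}$. If $J_j>h_j$ then signal $j$ is high, and if $J_j<-h_j$ then it is low. Signal 0 is always calm and high.*

**Proof.** A simple undirected path from $P_j$ to $Q_j$ in the deeper levels contains exactly one valve of level $j+1$, which it traverses forward. Its signed cost differs from $\theta_{j+1}$ by at most
$$\gamma_{j+1}+\sum_{i\ge j+2}(2\theta_i+\gamma_i)\le2\gamma_{j+1}.$$

Suppose $J_j>0$, and decompose $\mathbf v$ on these levels into paths and cycles. One of the two valves of level $j+1$ carries at least $J_j/2$ of the path flow. Along such a path, all tensions are positive in the direction of travel by (4). Therefore $E_j\ge Lg(J_j/2)-2\gamma_{j+1}$. Symmetrically, $J_j<0$ gives $E_j\le-Lg(|J_j|/2)+2\gamma_{j+1}$. Since $Lg(h_j/2)\ge7\gamma_{j+1}$, the four implications follow.

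Arc $(Q_0,P_0)$ gives $V_0=2-g(J_0)$. This excludes $J_0<0$, so $0<V_0\le2$. If $J_0\le h_0$, then $V_0\ge7/4$ by (8). Signal 0 is thus high whether or not $J_0>h_0$. □

**Proposition 7.** *Let $1\le j\le K$.*

(a) *If signal $j-1$ is high, each valve of level $j$ fills at speed at least $s_j$ until it is full, and then rests. If that signal is low, each valve empties in the same manner.*

(b) *If both valves rest, signal $j$ is calm and low.*

(c) *If both valves move and signal $j-1$ is calm, signal $j$ is calm and high.*

(d) *If only $b_j$ moves and signal $j-1$ is high, signal $j$ is high.*

**Proof.** Write $a,b$ for the speeds of the two valves and $t_a,t_b$ for their total tensions. Put $J=J_j$, $h=h_j$, $\theta=\theta_{j+1}$ and $\gamma=\gamma_j$. A valve moving at speed $v\neq0$ has tension $Lg(v)$. The arcs $(P_{j-1},P_j)$ and $(P_{j-1},Q_j)$ have speeds $a+J$ and $b-J$. Therefore

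$$
g(a+J)+t_a=E_{j-1}-\gamma,\qquad g(b-J)+t_b=E_{j-1}, \tag{9}
$$

$$
V_j=g(b-J)-g(a+J)=t_a-t_b+\gamma. \tag{10}
$$

(a) Let $E_{j-1}\ge5\gamma$. If $J\le0$, then $g(a+J)\le g(a)\le t_a^+$, and (9) gives $t_a\ge2\gamma$. Likewise, $J\ge0$ gives $t_b\ge5\gamma/2$. By (10) and Proposition 6, $J<0$ implies $t_b\ge t_a$, and $J>0$ implies $t_a\ge t_b-\gamma$. Both tensions are thus at least $\gamma$.

Now let $E_{j-1}\le-5\gamma$. Then $J\ge0$ gives $t_a\le-3\gamma$, and $J\le0$ gives $t_b\le-5\gamma/2$. Moreover, $J>0$ implies $t_b\le t_a+\gamma$, and $J<0$ implies $t_a\le t_b$. Both tensions are at most $-\gamma$.

In either case, (4) shows that a valve rests if it is at the corresponding bound. Otherwise it moves toward that bound with $|g(v)|\ge\gamma/L\ge2\theta$, which forces $|v|\ge s_j$.

(b) Here $V_j=-2g(J)$. Proposition 6 gives $J\le0$ and $0\le V_j<2\theta$. If $J<-h$, the signal is low. Otherwise $V_j\le\theta/2$ by (8), and it is again low.

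(c) Substituting $t_a=Lg(a)$ and $t_b=Lg(b)$ in (10) gives

$$
\tfrac{L+1}L\,(V_j-2\theta)=[g(b-J)-g(b)]-[g(a+J)-g(a)]. \tag{11}
$$

If $J<0$, then $V_j\ge2\theta$, contrary to Proposition 6. Hence $J\ge0$ and $0<V_j\le2\theta$, so the signal is calm. It is high if $J>h$.

Let then $0\le J\le h$. Whenever $g(a+J)$ and $g(a)$ have opposite signs, $|g(a+J)|\le g(h)\le\theta/4$. The same holds for $g(b-J)$ and $g(b)$. By (9), both $L|g(a)|$ and $L|g(b)|$ are at most $\theta_j+\gamma+\theta/4\le2\theta_j$. Thus (8) applies to both brackets in (11), and $V_j\ge3\theta/2$.

(d) We may assume $J\le h$. By the proof of (a), some $b'\in(0,b]$ has $g(b')=2\theta$. Then (8) gives $V_j\ge g(b'-h)-g(h)\ge3\theta/2$. □

**Proposition 8.** *Suppose signal $j$ is high (respectively low) throughout an interval of length at least $T_j$. At the end of this interval, the valves of level $j+1$ are full (respectively empty), and all deeper valves are empty.*

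**Proof.** We use downward induction on $j$, the case $j=K$ being vacuous. By Proposition 7(a) and (7), the valves of level $j+1$ reach their bounds within time $T_j/2$. By Proposition 7(b), signal $j+1$ is low for the remaining time, which is at least $T_{j+1}$. The induction hypothesis applies to that period. □

**Theorem 2.** *Let $\varphi$ be regular with $\varphi'(0)=0$. For infinitely many $n$, there are a planar network with $n$ nodes, $O(n)$ arcs and rational data, and a starting flow, from which every run of SD($\varphi$) takes $2^{\Omega(n)}$ iterations. For $\varphi(y)=y^p$ with fixed $p>1$, every number in the instance has $O(n^2)$ bits.*

**Proof.** Call *rise of level $j$* an interval of length at least $T_j$ on which signal $j$ is calm and high, and at whose start all valves deeper than level $j$ are empty. A *fall of level $j$* is defined in the same way, except that the signal is calm and low and the valves of level $j+1$ start full. By Proposition 6, the interval $[0,1)$ is a rise of level 0.

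Consider a rise or a fall of level $j-1$. Both valves of level $j$ start moving at once. Valve $a_j$ reaches its other bound after a time between $T_j$ and $u(b_j)/2$. Valve $b_j$ does so after a time between $u(b_j)$ and $T_{j-1}/2$. By Proposition 7(c), the period during which both move is a rise of level $j$.

Within a rise of level $j-1$, signal $j$ then stays high until $b_j$ is full, by Proposition 7(d). Propositions 8 and 7(b) show that the remaining period is a fall of level $j$.

Each rise therefore contains a rise and a disjoint fall of the next level, and each fall contains a rise. The numbers $R_j$ of disjoint rises so obtained satisfy $R_0=R_1=1$ and $R_j=R_{j-1}+R_{j-2}$. Each of these rises of level $K$ ends when $a_K$ reaches a bound, which is the end of an iteration. There are thus at least $R_K=2^{\Omega(K)}$ iterations, and $n=2LK+4$.

For $\varphi(y)=y^p$, the numbers $\theta_j$ form a geometric sequence, and $s_j$ can be a power of two with $O(j)$ bits. By (7), the capacities have $O(K^2)$ bits. □

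**Remark.** The $\ell_\infty$ metric lies outside Definition 1, but it has exponential runs for a simpler reason. Add a return arc of very negative cost to an instance of the successive shortest path algorithm. Under the normalization $y_e\le1$, one unit on a shortest path and on the return arc solves the pricing problem. That algorithm is therefore a possible run, and the networks of Zadeh [21] apply.

### 3.4. Unit capacities: PSPACE-hardness

Let now $\varphi(y)=y^2$. The previous construction uses small capacities, tuned costs and a prepared starting flow. We dispense with all three. We first evaluate a quantified formula by a system of reflections, and then reproduce that system in an unweighted graph.

#### 3.4.1. Reflection circuits

For a continuous function $Z$ with $Z(-1)=0$, the reflection map of Skorokhod [17] is
$$(\Gamma Z)(\tau):=Z(\tau)-\min_{-1\le\tau'\le\tau}Z(\tau').$$
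If $Z$ is piecewise linear, $\Gamma Z$ is the function that starts at zero and has right derivative $Z'$ when it is positive and $(Z')^+$ when it is zero.

**Definition 3.** A *circuit* with $r$ gates is given by rational numbers $\alpha_i$, $\beta_i$ and $a_{ij}$. Its *solution* on $[-1,1]$ is

$$
X_i=\Gamma\Big(\alpha_i\min(1+\tau,1)+\beta_i\tau^++\sum_{j<i}a_{ij}X_j\Big),\qquad i=1,\dots,r. \tag{12}
$$

A *$\delta$-perturbed solution* $\tilde{\mathbf X}$ satisfies (12) on some interval $[-1,\tau^*]$ with $1/2\le\tau^*\le1$, after a $\delta$-Lipschitz function vanishing at $-1$ is added to each argument of $\Gamma$.

The map $\Gamma$ is 2-Lipschitz in the supremum norm. By induction on $i$,

$$
\|\tilde X_i-X_i\|_\infty\le4\delta\,(1+2\max|a_{ij}|)^r. \tag{13}
$$

**Proposition 9.** *From a quantified Boolean formula with $k$ variables, one can compute in polynomial time a circuit and a rational $\delta>0$ such that every piecewise linear $\delta$-perturbed solution has at least $2^k$ pieces, and satisfies $\tilde X_r(\tau^*)>0$ if and only if the formula is true.*

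**Proof.** All functions in (12) are linear on $[-1,0]$. For $\tau\ge0$, a gate with argument $Z=\alpha+\beta\tau+\sum a_jX_j$ therefore has value $Z(\tau)-\min\{0,\min_{[0,\tau]}Z\}$. We work with this formula on the half-line $\tau\ge0$ and compress time at the end. Call a function *available* if it is a linear combination of the gates built so far.

*Pulses.* Let $\Lambda(\tau):=(1-|\tau|)^+$. For a finite set $S$ of positive integers, put $[S]:=\sum_{s\in S}\Lambda(\tau-s)$. The set $S$ is *$q$-spaced* if its elements differ by at least $q$. For $\alpha\ge0$, the gate with argument $\alpha-\tau$ has value $(\alpha-\tau)^+$. A second difference in $\alpha$ makes any single pulse available.

If $Z\ge0$ is available and $b>0$, one more gate gives

$$
P_bZ:=Z+\Gamma(-Z-b\tau),\qquad (P_bZ)(\tau)=\max_{0\le\tau'\le\tau}\big(Z(\tau')-b(\tau-\tau')\big).
$$

*Delay.* Let $T\ge1$ be an integer and let $S$ be $(T+2)$-spaced. Put $Y_0:=0$ and $Y_q:=qP_{1/q}[S]$ for $1\le q\le T+1$. For each $s\in S$, the function $Y_q$ equals $q(\tau-s+1)$ on $[s-1,s]$, and $(s+q-\tau)^+$ from $s$ until the next pulse begins. Consequently,
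$$Y_{T+1}-2Y_T+Y_{T-1}=[S+T].$$

*Conjunction.* Let $S\cup S'$ be 3-spaced and $Z=[S]+[S']$. The operator $P_1$ leaves a pulse of height 1 unchanged. A pulse of height 2 at $s$ decays instead as $s+2-\tau$ on $[s,s+2]$. Consequently,
$$P_1Z-Z=[(S\cap S')+1].$$

*Formulas.* Put $q_i:=2^{k-i+2}$. Represent a Boolean function $\psi(z_1,\dots,z_i)$ with *lag* $d\ge1$ by the pulses at the times $d+\sum_{j\le i}z_jq_j$ for which $\psi(\mathbf z)=1$. These times are $q_i$-spaced.

Suppose $[S]$ represents a function $\psi$ of $i-1$ variables. A delay by $q_i$ is allowed, since $q_{i-1}\ge q_i+2$. Then $[S+q_i]$ represents $\psi\wedge z_i$, and $[S]+[S+q_i]$ represents $\psi$ as a function of $i$ variables. Starting from a single pulse, we thus obtain the constant 1 and each variable, with any lag, using $O(k)$ gates.

Negation is subtraction from the constant 1. Conjunction adds one to a common lag, and unit delays equalize lags. The quantifier-free part of a prenex formula is therefore represented with polynomially many gates.

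*Quantifiers.* Let $\psi(z_1,\dots,z_i)$ be represented with lag $d$. Represent $\psi\wedge\neg z_i$ and $\psi\wedge z_i$, with lag $d+1$, by $[S_0]$ and $[S_1]$. The set $S_0$ is $q_{i-1}$-spaced. The conjunction of $[S_0+q_i]$ and $[S_1]$ represents $\forall z_i\,\psi$ with lag $d+q_i+2$. Existential quantifiers follow by negation. After $k$ such steps, we have an available function $Z$ which is one pulse if the formula is true and zero otherwise.

All gates built so far have $\beta_i<0$, and they vanish after a time of polynomial encoding length. Compress time so that they vanish on $[1/4,1]$. This multiplies the $\beta_i$ by a common positive factor. Add a last gate $X_r:=\Gamma(-Z-\tau/2)$. It is at least $1/2$ on $[1/4,1]$ if the formula is true, and identically zero otherwise.

*Perturbation.* Let $b:=\min_i|\beta_i|$. Using (13), choose $\delta\le b/2$ of polynomial encoding length so that two conditions hold. Every gate has error at most $\min\{1/4,b/(8r)\}$, and the combination representing the constant 1 on $k$ variables has error at most $1/4$. That combination has $2^k$ separate pulses, which gives the bound on the number of pieces. If the formula is true, then $\tilde X_r(\tau^*)\ge1/4$.

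If the formula is false, we show by induction that $\tilde X_i$ vanishes from time $1/4+i/(4r)$ on. At time $1/4+(i-1)/(4r)$ its value is at most $b/(8r)$. From then on the earlier gates vanish, so its argument has slope at most $-b/2$. It reaches zero within time $1/(4r)$ and stays there. In particular, $\tilde X_r(\tau^*)=0$. □

#### 3.4.2. From circuits to graphs

Each gate becomes an arc, and the lower bound of this arc performs the reflection. The coefficients come from the geometric decay of potentials along ladders, a classical effect that also produces large denominators in unit-capacity flows [20]. Electrical couplings act in both directions. Running gate $i$ at scale $\varepsilon^i$ makes its effect on earlier gates negligible.

**Proposition 10.** *Given a circuit and a rational $\delta\in(0,1)$, one can construct in polynomial time an acyclic maximum flow instance with unit capacities, no path of more than five arcs, and $r$ marked arcs, with the following property. In the run of SD($y^2$) from the zero flow, the flows on the marked arcs form a $\delta$-perturbed solution after rescaling by positive constants. The run ends at time $\tau^*$, and each iteration is one linear piece.*

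**Proof.** Let $L\ge100$ be an integer to be fixed later, and put
$$\varepsilon:=(31/32)^L,\qquad D:=2\sqrt3L(r+1),\qquad D':=2\sqrt3Lr.$$
A quantity is *moderate* if its absolute value is at most $L^P$, where $P$ is polynomial in the encoding length of the circuit and does not depend on $L$. We write $\approx$ for equality up to $\varepsilon$ times a moderate quantity, uniformly over the run. A polynomially large $L$ makes any such error smaller than $\delta$.

*Coefficients.* Besides the gates $1,\dots,r$, introduce two inputs $0$ and $0'$. Both precede every gate and count as 0 in exponents. Define linear forms in variables $\Delta_0,\Delta_{0'},\Delta_1,\dots,\Delta_r$ by

$$
I:=\tfrac{D'+1}2\Delta_0,\qquad I':=\tfrac{3D'+1}2\Delta_{0'},
$$
$$
\Phi_i:=\alpha_iI+\beta_i(I'-I)+\sum_{1\le j<i}a_{ij}\Psi_j,\qquad\Psi_i:=\tfrac12\big((D+2)\Phi_i-D\Delta_i\big). \tag{14}
$$

Write $(D+2)\Phi_i=\sum_{j<i}\omega_{ij}\Delta_j$, where the sum includes the inputs. The numbers $\omega_{ij}$ are moderate, and can be computed exactly in $\mathbb Q(\sqrt3)$ in polynomial time.

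*Path lengths.* Let $M_0=0$, $M_1=1$ and $M_{q+1}=4M_q-M_{q-1}$. Any target in $(0,1/2]$ can be approximated within relative error $\varepsilon$ by a sum of exactly $L$ terms $1/M_q$ with $q\ge2$ even. To do so, repeatedly subtract the largest such term that does not exceed half the remainder. Since $M_2=4$ and $M_{q+2}\le16M_q$, each step multiplies the remainder by a factor in $[1/2,31/32]$. As $M_q\ge3^{q-1}$, a target of at least $\varepsilon^r$ needs only indices $q=O(rL)$.

*Graph.* Each gate or input $i$ has two *terminals* $i^+$ and $i^-$. For each gate $i$ and each $j<i$, join each terminal of $i$ to each terminal of $j$ by $L$ undirected paths with new interior nodes. Their lengths are the indices $q$ found above for the following targets:

- $\varepsilon^{i-j}(1+\omega_{ij}^+)$ for terminals of equal sign;
- $\varepsilon^{i-j}(1+\omega_{ij}^-)$ for terminals of opposite signs.

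For large $L$ these targets are at most $1/2$. Gate terminals have degree $2L(r+1)$, and input terminals have degree $2Lr$.

The resulting graph is bipartite, with all terminals in one class, called *lower*. Let $E$ be its number of edges. Orient every edge from its upper end to its lower end. Add $\deg(o)$ parallel arcs from a hub $h$ to each upper node $o$, and $\deg(o)$ parallel arcs from each lower node $o$ to the sink $t$. All these arcs are called *wires*. Finally, add:

- a marked arc $(i^+,i^-)$ for every gate $i$;
- a *trigger* arc $(h,0^+)$;
- a *feeder* path of three arcs from $h$ to $0'^+$;
- $\lfloor0.9E\rfloor$ parallel *entrance* arcs from the source $s$ to $h$.

All capacities are 1. The graph is acyclic, has polynomial size, and has no path of more than five arcs.

*Directions.* Consider a flow in which only the trigger may be full. Ignore the entrance arcs, and minimize $\frac12\|\mathbf v\|_2^2-3\,\mathrm{val}(\mathbf v)$ over signed flows $\mathbf v$ from $h$ to $t$, where $\mathrm{val}$ is the flow value. Impose only that $v\ge0$ on empty marked arcs and $v\le0$ on a full trigger. The optimality conditions provide potentials with $\pi_h=3$ and $\pi_t=0$. The speed of an arc is its potential difference, truncated at zero where a sign is imposed.

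Write $\pi_o=2+\tilde\pi_o$ at upper nodes and $\pi_o=1+\tilde\pi_o$ at lower nodes. Flow conservation reads

$$
2\deg(o)\,\tilde\pi_o-\sum_{o'\sim o}\tilde\pi_{o'}=\mathrm{in}(o), \tag{15}
$$

where $\mathrm{in}(o)$ is the net inflow on arcs other than wires.

Let $o$ maximize $|\tilde\pi_o|$. If $\tilde\pi_o<0$, the left side of (15) is negative while $\mathrm{in}(o)\ge0$, which is impossible. If $\tilde\pi_o>0$, the left side is at least $\deg(o)\tilde\pi_o$, while $\mathrm{in}(o)$ is at most 2 at an input terminal and at most 0 elsewhere. Hence $|\tilde\pi|\le1/100$ everywhere.

It follows that wires have speeds in $[0.98,1.02]$, the feeder has speed in $(0,1)$, and marked arcs have absolute speed at most $0.02$. The trigger has speed in $[1.99,2.01]$ until it is full, and speed 0 afterwards. In particular, the omitted sign constraints hold. Split $\mathrm{val}(\mathbf v)$ evenly among the entrance arcs, and let $\pi_s-3$ be their common speed. By Proposition 2, this is the direction taken by the algorithm.

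Measure time $\lambda$ so that the velocity is this $\mathbf v$. The trigger fills at a time $\lambda_1\in[1/2.01,1/1.99]$. Since $\mathrm{val}(\mathbf v)\in[0.99E,1.01E]$, the entrance arcs fill together at a time $\lambda_2\in[0.88,0.91]$. No other arc can fill by then. The run is finite by Section 3.1, and it ends at $\lambda_2$ with a maximum flow. Put $\tau:=\lambda/\lambda_1-1$. The final time $\tau^*$ lies in $[1/2,1]$.

*Terminal equations.* Along a path of length $q$ between terminals $o$ and $o'$, equations (15) give the neighbor of $o$ the value $(M_{q-1}\tilde\pi_o+\tilde\pi_{o'})/M_q$. Moreover,
$$2-M_{q-1}/M_q=\sqrt3+(2-\sqrt3)^q/M_q.$$
Let $\kappa_{oo'}$ be the sum of $1/M_q$ over the paths joining $o$ and $o'$. Eliminating the interior nodes yields

$$
D_o\tilde\pi_o-\sum_{o'}\kappa_{oo'}\tilde\pi_{o'}=\mathrm{in}(o),\qquad 0\le D_o-\sqrt3\deg(o)\le\sum_{o'}\kappa_{oo'}\approx0. \tag{16}
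$$

Set $\Delta_i:=\varepsilon^{-i}(\tilde\pi_{i^+}-\tilde\pi_{i^-})$, and let $v_i$ be $\varepsilon^{-i}$ times the speed of marked arc $i$. Let $\chi$ equal 1 for $\tau<0$ and 0 afterwards. The inflows at $0^+$ and $0'^+$ are $\chi(2-\tilde\pi_{0^+})$ and $(2-\tilde\pi_{0'^+})/3$, and those at $0^-$ and $0'^-$ vanish. Thus (16) gives $I\approx\chi$ and $I'\approx1$.

By symmetry, the two terminals of gate $i$ have the same coefficient $D_i\approx D$. Subtracting their equations gives

$$
D_i\Delta_i+2v_i=\sum_{j<i}\tilde\omega_{ij}\Delta_j+\sum_{j>i}\varepsilon^{2(j-i)}\tilde\omega_{ji}\Delta_j,\qquad|\tilde\omega_{ij}-\omega_{ij}|\le\varepsilon(2+|\omega_{ij}|). \tag{17}
$$

Since $v_i\Delta_i\ge0$, the left side has absolute value at least $|\Delta_i|$. Let $\Omega:=\max|\tilde\omega_{ij}|$ and $\Delta:=\max|\Delta_i|$. Starting from $|\Delta_0|,|\Delta_{0'}|\le1$, induction gives
$$\Delta\le(1+\Omega)^{r+2}(1+r\varepsilon^2\Omega\Delta).$$
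For a polynomially large $L$ this implies $\Delta\le2(1+\Omega)^{r+2}$, so $\Delta$ is moderate.

Equation (17) now reduces to $D\Delta_i+2v_i\approx(D+2)\Phi_i$. By (14), $v_i\approx\Psi_i$, and hence

$$
R_i:=\frac{D\Delta_i+2v_i}{D+2}\approx\alpha_i\chi+\beta_i(1-\chi)+\sum_{1\le j<i}a_{ij}v_j. \tag{18}
$$

*Reflection.* Let $\tilde X_i$ be the flow on marked arc $i$ divided by $\varepsilon^i\lambda_1$. Its right derivative in $\tau$ is $v_i$. When $\tilde X_i>0$, we have $v_i=\Delta_i=R_i$. When $\tilde X_i=0$, we have $v_i=\Delta_i^+=R_i^+$. Therefore $\tilde X_i=\Gamma\big(\int_{-1}^\tau R_i\big)$. Fix a polynomially large $L$ for which the error in (18) is at most $\delta$. Integrating (18) shows that $\tilde{\mathbf X}$ is a $\delta$-perturbed solution. □

**Theorem 3.** *Consider SD($y^2$), started from the zero flow, on acyclic maximum flow instances with unit capacities and no path of more than five arcs, parallel arcs being allowed.*

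(a) *There is a constant $c>0$ such that, for infinitely many $m$, some instance with $m$ arcs requires at least $2^{m^c}$ iterations.*

(b) *It is PSPACE-hard to decide whether the maximum flow returned is positive on a given arc.*

**Proof.** Combine Propositions 9 and 10. A formula with $k$ variables and size polynomial in $k$ yields an instance with $k^{O(1)}$ arcs that requires at least $2^k$ iterations. This proves (a). The last marked arc carries flow at the end of the run exactly when the formula is true. Since evaluating quantified Boolean formulas is PSPACE-complete [18], this proves (b). □

### 3.5. Summary and observations

Table 1 places the results beside the known bound for MMCC.

**Table 1.** Worst-case number of iterations for a fixed regular $\varphi$.

| Metric | Instances | Iterations | Source |
|---|---|---|---|
| $\varphi(y)=y$ (MMCC) | all | $O(m^2n)$ | [16] |
| $\varphi'(0)>0$ | all | $O(m^2n^{1+1/\nu}\log n)$ | Theorem 1 |
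| $\varphi'(0)=0$ | planar, given starting flow | $2^{\Omega(n)}$ | Theorem 2 |
| $\varphi(y)=y^2$ | unit-capacity maximum flow, zero start | $2^{m^{\Omega(1)}}$ | Theorem 3 |

*Role of the slope.* By (3), an arc moves forward only if its tension is at least $\rho f$, and backward only if its tension is at most $-\rho f$. When $f>0$, a reversal must cross this gap, and Proposition 4 turns the crossing into progress. When $f=0$, arbitrarily small changes of potential can reverse an arc. Both lower bounds exploit this.

*Repairing the Euclidean metric.* Take $\varphi(y)=\varepsilon y+(1-\varepsilon)y^2$ with $0<\varepsilon\le1$. Then $f=\varepsilon$, $F\le2$, and we may take $H=2$ and $\nu=1$. Theorem 1 gives $O(m^2n^2\varepsilon^{-5}\log(2n/\varepsilon))$ iterations. An $\ell_1$ term of inverse polynomial weight is thus enough to remove the exponential behavior on every network.

## 4. Conclusion

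Among regular separable metrics, steepest descent on networks has a strongly polynomial iteration bound exactly when $\varphi'(0)>0$. Freedom from degenerate steps is not sufficient, even with a totally unimodular matrix and unit capacities. What the convexity constraint of MMCC contributes is a first-order price for setting an arc in motion.

Some questions remain. We have not classified nonseparable metrics. We do not know whether the factor $n^{1+1/\nu}$ in Theorem 1 is necessary, or whether Theorem 3 extends to every exponent $p>1$.
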